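\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\tth}{\tilde{\theta}}
\newcommand{\eps}{\varepsilon}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Optimal Worst-Case Conditions for Strong Consistency of Spectral Clustering in Positive Definite Degree-Corrected Hypergraph Block Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deng, Xu and Ying studied two spectral algorithms for the degree-corrected hypergraph stochastic block model, one ending with $k$-means and the other with thresholding. Their guarantees of strong consistency require a signal-to-noise ratio of order $\gamma^2K^3\log n$ and $\gamma^2\log n$, respectively, where $n$ is the number of nodes, $K$ is the number of communities and $\gamma$ measures degree heterogeneity. We determine how far these requirements can be lowered. Assume bounded hyperedge sizes, balanced communities, $K\le n^{1/3}$, and a positive definite block matrix with arbitrary condition number. Then the order $\gamma+\gamma\log n/K$ suffices for $k$-means, and the order $\gamma^{1/3}+\gamma\sqrt{\log n/K}+\gamma\log n/K$ suffices for thresholding. For every hyperedge size, and for $\gamma$ ranging from a large constant to $n^{1/4}$, we construct models showing that both orders are optimal in the worst case. The two algorithms can therefore differ by a polynomial factor. In the range between them, thresholding can succeed even though a row of the embedding is asymptotically orthogonal to all the others.
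\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{pectral} clustering is a standard way to find communities in a hypergraph. The hypergraph is projected to a weighted graph, each node is represented by its row in the matrix of leading eigenvectors, and the rows are normalized and clustered. The normalization is meant to remove the effect of unequal degrees. A natural benchmark for the method is thus the degree-corrected hypergraph stochastic block model (DCHSBM). An algorithm is \emph{strongly consistent} in this model if it returns exactly the hidden partition with probability tending to one.

Deng, Xu and Ying~\cite{deng} proved that spectral clustering is strongly consistent in the DCHSBM without trimming or refinement. They analyzed two clustering steps: $k$-means (Algorithm~1) and thresholding, also known as single linkage (Algorithm~2). Their conditions can be written in terms of the signal-to-noise ratio
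\[
s=\lambda_K^2/d,
\]
where $\lambda_K$ is the $K$-th leading eigenvalue of the expected adjacency matrix and $d$ bounds the expected degrees. Let $\gamma$ be the ratio of the longest to the shortest row of the population eigenvector matrix. Under bounded hyperedge sizes, balanced communities and a condition number $O(\sqrt{\log n})$, they require $s\gtrsim\gamma^2K^3\log n$ for Algorithm~1 and $s\gtrsim\gamma^2\log n$ for Algorithm~2.

As they point out, sufficient conditions cannot tell which algorithm is better. Nor do they tell whether the powers of $\gamma$, $K$ and $\log n$ come from the problem, from the algorithm or from the proof. We answer these questions, in the worst-case sense, for models with a positive definite block matrix.

\subsection{Main contributions}
Define
\begin{equation}\label{eq:psi}
\psi_1=\gamma+\frac{\gamma\log n}{K},\qquad
\psi_2=\gamma^{1/3}+\gamma\sqrt{\frac{\log n}{K}}+\frac{\gamma\log n}{K}.
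\end{equation}
Consider balanced models with bounded hyperedge sizes, a positive definite block matrix and $K\le n^{1/3}$. We prove that Algorithm~$\ell$ is strongly consistent when $s\ge C\psi_\ell$, with no assumption on the condition number. This follows from a more general theorem that also covers indefinite block matrices and contains the main theorem of~\cite{deng}.

We then construct $m$-uniform models, for every $m\ge2$, in which $s\ge c\psi_\ell$ and Algorithm~$\ell$ fails with high probability. The construction works for $\gamma$ of any order between a large constant and $n^{1/4}$. When $K=O(\log n)$, the two thresholds have the same order, and no estimator at all succeeds in our example. When $K/\log n$ and $\gamma$ diverge, $\psi_2$ is of smaller order than $\psi_1$. For instance, $K=n^{1/3}$ and $\gamma\asymp n^{1/5}$ give $\psi_1\asymp n^{1/5}$ and $\psi_2\asymp n^{1/15}$.

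The cube root has the following origin. With many communities, the noise in the row of a low-degree node can be much longer than the signal while being small in each fixed direction. The row then has cosine about $\sqrt{s/\gamma}$ with the high-degree rows of its own community. Meanwhile, a second-order bias of the eigenvectors can give two different communities a cosine about $1/s$. Thresholding needs the first cosine to exceed the second, which means $s\gtrsim\gamma^{1/3}$. A uniform bound on the row errors cannot reach this regime, so we bound the angles between pairs of rows directly.

\subsection{Related Work}
The closest work is~\cite{deng}. We use its model, its algorithms, its spectral norm bound, and its device of removing the randomness of all hyperedges through one node. That device adapts the leave-one-out method of Abbe et al.~\cite{abbe}.

For hypergraphs without degree correction, sharp constants in guarantees for spectral methods with two communities were obtained in~\cite{gaudio,wang}. Information-theoretic thresholds for a fixed number of communities were obtained in~\cite{zhangtan,dumitriu}. Cole and Zhu~\cite{cole} treated dense uniform models with up to order $\sqrt n$ communities. We do not seek sharp constants. Our subject is the joint dependence on $\gamma$, $K$ and $n$.

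For graphs, the strong consistency of $k$-means on a spectral embedding was studied in~\cite{su}, and Zhang~\cite{ayzhang} found the error exponent of spectral clustering without degree correction. Row-wise bounds with reduced dependence on the condition number appear in~\cite{lei,mao}, and bounds that adapt to the degree of each node appear in~\cite{jin,ke}. For homogeneous planted partition graphs, our conditions ask for an average degree of order $K^2+K\log n$. That order is familiar from convex relaxations~\cite{chenxu}, and it also appears in a recent analysis of single linkage for aggregated relational data~\cite{davison}. The second-order bias of eigenvectors is a known phenomenon; see~\cite{koltchinskii} and, for heterogeneous noise,~\cite{liu}. To our knowledge, the threshold $\psi_2$ and the examples that separate the two algorithms are new even for graphs.

\subsection{Paper Organization}
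Section~\ref{sec:prelim} recalls the model and the algorithms. Section~\ref{sec:main} states the upper and lower bounds and derives them from two theorems on the geometry of the embedding. Section~\ref{sec:ppm} treats the planted partition model, and Section~\ref{sec:concl} concludes. The appendices contain the remaining proofs.

\subsection{Notations}
We write $L=\log n$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. The $i$-th row of $X$ is $X_{i\cdot}$, and $\|X\|_{2,\infty}=\max_i\|X_{i\cdot}\|$. The standard basis vectors are $\be_i$, the pseudoinverse of $X$ is $X^+$, and $\Pi^\perp=I-\Pi$ for an orthogonal projector $\Pi$. The letters $c,C$ and the symbols $\lesssim$, $\gtrsim$, $O(\cdot)$ involve positive constants that depend only on the constants $M,b_0,c_0$ introduced below. ``With high probability'' means with probability $1-o(1)$.

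\section{Preliminaries}\label{sec:prelim}

\subsection{The Model}
Each node $i\in[n]$ has a label $g_i\in[K]$ and a degree parameter $\theta_i>0$. Community $a$ has $n_a$ nodes, with $n_1\ge\dots\ge n_K$, and $\sum_{g_i=a}\theta_i=n_a$. A possible hyperedge $e$ is a multiset of nodes with $2\le|e|\le M$. Let $a_e\in\mathbb{R}^n$ be its vector of multiplicities and $b_e$ the number of its distinct orderings.

\begin{definition}[DCHSBM~\cite{deng}]
Given a symmetric function $\Phi\ge0$ of the labels, the hyperedge indicators $h_e$ are independent Bernoulli variables with means
\[
p_e=b_e\,\Phi(g_e)\prod_{i\in e}\theta_i\in[0,1],
\]
where $g_e$ lists the labels of the nodes of $e$.
\end{definition}

\subsection{The Weighted Adjacency Matrix}
Put
\[
J_e=\frac{a_ea_e^T-\mathrm{diag}(a_e)}{|e|-1},\qquad A=\sum_eh_eJ_e,\qquad P=\E A,\qquad W=A-P.
\]
Let $d=\max\{n\max_{ij}P_{ij},\,c_0L\}$ for a fixed $c_0>0$. We take two facts from the earlier paper.

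\begin{lemma}[{\cite[Lemma 1 and Theorem 2]{deng}}]\label{lem:source}
There is a symmetric $K\times K$ matrix $B$ with $P_{ij}=\theta_i\theta_jB_{g_ig_j}$ for all $i,j$. For fixed $M$, we have $\|W\|\le C(M,c_0)\sqrt d$ with probability $1-O(n^{-2})$.
\end{lemma}

We call $B$ the block matrix. Define
\[
\phi_a^2=\sum_{g_i=a}\theta_i^2,\qquad \tth_i=\frac{\theta_i}{\phi_{g_i}},\qquad \gamma=\frac{\tth_{\max}}{\tth_{\min}},\qquad u_a=\sum_{g_i=a}\tth_i\be_i .
\]
The matrix $U=(u_1,\dots,u_K)$ has orthonormal columns, and $P=U\,\mathrm{diag}(\phi)B\,\mathrm{diag}(\phi)\,U^T$. Order the eigenvalues $\lambda_1,\lambda_2,\dots$ of $P$ by decreasing absolute value and set $\lambda=|\lambda_K|$, so that $s=\lambda^2/d$. We also use
\[
\tau_i=\max\{\tth_j:g_j=g_i\},\qquad \omega_i=\tth_i/\tau_i\in[1/\gamma,1].
\]
A node with $\omega_i=1$ is called a \emph{hub}. Every community has one.

\subsection{Spectral Algorithms}
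Let the columns of $\hat U\in\mathbb{R}^{n\times K}$ be orthonormal eigenvectors of $A$ for its $K$ eigenvalues of largest absolute value. Let $\hat U^*$ be obtained by scaling each row to unit length. The algorithms of~\cite{deng} are as follows.
\begin{itemize}
\item \textbf{Algorithm 1 ($k$-means).} Return a partition of the rows of $\hat U^*$ into $K$ clusters that minimizes the sum of squared distances to the cluster means.
\item \textbf{Algorithm 2 (thresholding).} Starting from the empty graph on $[n]$, join the pairs $\{i,j\}$ in increasing order of $\|\hat U^*_{i\cdot}-\hat U^*_{j\cdot}\|$. Stop as soon as there are $K$ components, and return them.
\end{itemize}
It is convenient to work without a choice of eigenbasis. Set
\[
\Pi=\hat U\hat U^T,\qquad x_i=\Pi\be_i,\qquad y_i=x_i/\|x_i\|.
\]
Then $\ip{x_i}{x_j}=\Pi_{ij}=\ip{\hat U_{i\cdot}}{\hat U_{j\cdot}}$. The points $y_i\in\mathbb{R}^n$ are an isometric copy of the rows of $\hat U^*$, so both algorithms may be run on them. In particular, Algorithm~2 joins pairs in decreasing order of the cosine $\ip{y_i}{y_j}$.

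\section{Optimal conditions for strong consistency}\label{sec:main}

\subsection{The Main Results}
We keep three of the four assumptions of~\cite{deng} and drop the one on the condition number.

\begin{assumption}\label{as:M}
$M$ is a constant.
\end{assumption}
\begin{assumption}\label{as:bal}
$n_1\le b_0n_K$ for a constant $b_0$.
\end{assumption}
\begin{assumption}\label{as:rank}
$B$ is invertible.
\end{assumption}

Three quantities govern the embedding:
\begin{equation}\label{eq:three}
\beta=\frac1s,\qquad \rho=\sqrt{\frac{\gamma}{s}},\qquad
\eps=\eps_1+\eps_2,\quad\text{where}\quad \eps_1=\sqrt{\frac{\gamma L}{Ks}},\quad \eps_2=\frac{\gamma L}{\lambda}.
\end{equation}
Relative to the signal in a row, $\rho$ measures the typical length of the noise and $\eps$ its largest deviation in a given direction. The bias between community directions is measured by $\beta$.

\begin{theorem}\label{thm:upper}
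Under Assumptions~\ref{as:M}--\ref{as:rank} there is a constant $c>0$ such that the following hold.
\begin{itemize}
\item[(i)] If $\rho+\eps\le c$, then both algorithms are strongly consistent.
\item[(ii)] If $K\le n^{1/3}$ and $(1+\rho)(\beta+\eps)\le c$, then Algorithm~2 is strongly consistent.
\end{itemize}
\end{theorem}

Since $d\ge c_0L$, we have $\rho+\eps\lesssim\gamma\sqrt{L/s}$. Part (i) therefore contains both parts of \cite[Theorem 1]{deng}. If $B$ is positive definite, then $K\lambda\le\mathrm{tr}\,P\le d$, and hence
\begin{equation}\label{eq:psd}
\eps_2\le\eps_1^2 .
\end{equation}
The conditions can then be expressed through $s$ and the quantities in~\eqref{eq:psi}.

\begin{corollary}\label{cor:psd}
Let Assumptions~\ref{as:M} and~\ref{as:bal} hold and let $B$ be positive definite. There is a constant $C$ such that Algorithm~1 is strongly consistent if $s\ge C\psi_1$, and Algorithm~2 is strongly consistent if $s\ge C\psi_2$ and $K\le n^{1/3}$.
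\end{corollary}

The next theorem shows that only the constant can be improved.

\begin{theorem}\label{thm:lower}
Fix $m\ge2$. There are constants $c,\Gamma_0>0$, depending only on $m$ and $c_0$, with the following property. Let $n\to\infty$, and let $K=K_n$ and $\Gamma=\Gamma_n$ satisfy
\[
K\mid n,\qquad 2\le K\le n^{1/3},\qquad \Gamma_0\le\Gamma\le n^{1/4}.
\]
For each $\ell\in\{1,2\}$ there are $m$-uniform DCHSBMs with $K$ equal communities, positive definite $B$, $\Gamma/2\le\gamma\le\Gamma$ and
\[
s\ge c\,\psi_\ell,
\]
in which Algorithm~$\ell$ fails to return the true partition with high probability.
\end{theorem}

Table~\ref{tab} summarizes the outcome.

\begin{table}[h]
\caption{Order of $s$ required in the worst case over balanced positive definite models, in the range of Theorem~\ref{thm:lower}}
\label{tab}
\centering
\begin{tabular}{l|cc}
\hline\hline
 & Algorithm 1 & Algorithm 2\\
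\hline
Sufficient in~\cite{deng} (condition number $O(\sqrt{\log n})$) & $\gamma^2K^3\log n$ & $\gamma^2\log n$\\
Optimal for $K\le\log n$ & $\gamma\log n/K$ & $\gamma\log n/K$\\
Optimal for $\log n\le K\le\gamma^{4/3}\log n$ & $\gamma$ & $\gamma\sqrt{\log n/K}$\\
Optimal for $K\ge\gamma^{4/3}\log n$ & $\gamma$ & $\gamma^{1/3}$\\
\hline
\end{tabular}
\end{table}

\subsection{Proof of the upper bound}
The following theorem is proved in Appendix~\ref{app:geom}. Parts (ii) and (iii) remain informative when $\rho$ is large, whereas part (i) then says nothing about the nodes of lowest degree.

\begin{theorem}\label{thm:geom}
Under Assumptions~\ref{as:M}--\ref{as:rank} there are constants $c,C>0$ such that, if $\beta+\eps\le c$, then with high probability no $x_i$ vanishes and:
\begin{itemize}
\item[(i)] $\|y_i-u_{g_i}\|\le C(\sqrt{\beta/\omega_i}+\eps)$ for all $i$;
\item[(ii)] $\ip{y_i}{y_j}\ge c/(1+\rho)$ whenever $g_i=g_j$ and $j$ is a hub;
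\item[(iii)] if $K\le n^{1/3}$, then $|\ip{y_i}{y_j}|\le C(\beta+\eps)$ whenever $g_i\ne g_j$.
\end{itemize}
\end{theorem}

For $k$-means we also need an elementary fact, in which the permitted radius does not depend on $K$.

\begin{lemma}\label{lem:kmeans}
If $n_1\le b_0n_K$ and $\|y_i-u_{g_i}\|\le1/(16\sqrt{b_0})$ for all $i$, then the true partition is the unique minimizer of the $k$-means objective.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}]
(i) We have $\beta\le\rho^2$, so Theorem~\ref{thm:geom} applies and gives $\|y_i-u_{g_i}\|\le C(\rho+\eps)$. For small $c$ this is at most $1/(16\sqrt{b_0})$, and Lemma~\ref{lem:kmeans} settles Algorithm~1. Distances are at most $1/8$ within communities and at least $\sqrt2-1/8$ between them, which settles Algorithm~2.

(ii) For small $c$, parts (ii) and (iii) of Theorem~\ref{thm:geom} show that every pair formed by a node and a hub of its community precedes every pair with different labels. Each community thus becomes connected before any two communities are joined. The algorithm stops at the true partition.
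\end{IEEEproof}

\subsection{The examples and the proof of the lower bound}\label{sec:examples}
Let $m,K,\Gamma$ be as in Theorem~\ref{thm:lower}, and put $M=m$, $N=n/K$ and $\omega=2/\Gamma$. Every community has $N$ nodes. Each node is either \emph{heavy}, with $\omega_i=1$, or \emph{light}, with $\omega_i=\omega$, and at most half of each community is light. Together with the normalization of $\theta$, the choice of the light nodes determines $\theta$, and
\begin{equation}\label{eq:tau}
1/N\le\tau_i^2\le2/N,\qquad 1/\omega\le\gamma\le\sqrt2/\omega .
\end{equation}
For $S\subseteq[K]$ let $v_S=\sum_{a\in S}u_a$. Given weights $\chi_S\ge0$ on nonempty sets, define for $|e|=m$
\begin{equation}\label{eq:pe}
p_e=b_e\sum_S\frac{\chi_S}{m\|v_S\|_1^{m-2}}\prod_{j\in e}(v_S)_j .
\end{equation}
This has the form required of a DCHSBM, because $(v_S)_j/\theta_j$ depends only on $g_j$. Summing over ordered $m$-tuples gives $\sum_eb_eJ_e\prod_{j\in e}v_j=m\|v\|_1^{m-2}vv^T$ for any $v\ge0$. Hence
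\[
P=\sum_S\chi_Sv_Sv_S^T .
\]
We specify each example by such a decomposition of $P$. Since $p_e\le m\max_{ij}P_{ij}$, the numbers~\eqref{eq:pe} are $o(1)$ whenever $d=o(n)$.

\smallskip
\noindent\textbf{Model 0.} Every community has $\lfloor N/2\rfloor$ light nodes, and $P=\lambda\sum_au_au_a^T$ with $\lambda=L/(10\omega)$.

This model exhibits the classical obstruction of isolated nodes.

\begin{lemma}\label{lem:isolated}
Model 0 has $s\ge\gamma L/(20K)$. If the labels of the light nodes are permuted uniformly at random, then every estimator based on the hypergraph and on $\theta$ returns the true partition with probability $o(1)$.
\end{lemma}

\noindent\textbf{Models 1 and 2.} Let $K\ge14$, $D=\{3,\dots,K\}$ and
\begin{equation}\label{eq:model}
P=\lambda\sum_{a=1}^Ku_au_a^T+L\lambda\Big(v_{\{1,2\}}v_{\{1,2\}}^T+v_{\{3,4\}}v_{\{3,4\}}^T+v_Dv_D^T\Big).
\end{equation}
In both models, community 1 has $\lfloor n^{1/3}\rfloor$ light nodes and community 5 has exactly one light node, called $o$. In Model~1, community 6 also has $\lfloor N/2\rfloor$ light nodes. All other nodes are heavy.

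The smallest nonzero eigenvalue of~\eqref{eq:model} is $\lambda$. The ratio $n\max_{ij}P_{ij}/\lambda$ does not depend on $\lambda$ and lies in $[KL,6KL]$. We can therefore choose $\lambda$ to give any prescribed $s\in[1,\gamma]$, and then
\begin{equation}\label{eq:d}
KL\lambda\le d\le6KL\lambda,\qquad K^2L^2\le d\le36K^2L^2\gamma=o(n).
\end{equation}

Each of the three added terms in~\eqref{eq:model} has one role. The block $D$ gives its light nodes noise in about $K$ directions. The pair $\{3,4\}$ is hard to separate but has a strong common direction, which creates a bias. The pair $\{1,2\}$ is disconnected from $D$, so the noise of its light nodes is confined to a plane. The next theorem, proved in Appendix~\ref{app:examples}, makes this precise.

\begin{theorem}\label{thm:examples}
There are constants $c,C>0$ such that, in Models 1 and 2 with $\beta+\eps\le c$ and $\rho\ge C$, the following hold with high probability.
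\begin{itemize}
\item[(i)] Every light node $i$ with $g_i\in D$ satisfies $|\ip{y_i}{u_{g_i}}|\le C/\rho$. Moreover, $|\ip{y_o}{y_j}|\le C/\rho$ whenever $j$ is heavy or $g_j\in\{1,2\}$.
\item[(ii)] Some pair with $g_i\ne g_j$ satisfies $\ip{y_i}{y_j}\ge c(\beta+\eps_1)$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
We first find conditions for failure in Models 1 and 2, working on the events of Theorems~\ref{thm:geom} and~\ref{thm:examples}.

\emph{Algorithm 1 in Model 1.} Put $\zeta=\sqrt\beta+\eps+1/\rho+1/N$, and let $\bar y_a$ be the mean of the points of community $a$. By Theorem~\ref{thm:geom}(i), every heavy node has $\|y_j-u_{g_j}\|\lesssim\zeta$. Thus
\[
\|\bar y_5-u_5\|\lesssim\zeta,\qquad \|\bar y_6-(u_6+v)/2\|\lesssim\zeta,
\]
where $v$ is the mean over the light nodes of community 6. We have $\|v\|\le1$, and Theorem~\ref{thm:examples}(i) gives $|\ip{v}{u_6}|\lesssim\zeta$ and $|\ip{y_o}{u_5}|\lesssim\zeta$. Theorem~\ref{thm:geom}(iii) gives $|\ip{y_o}{\bar y_6}|\lesssim\zeta$. Consequently
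\[
\|y_o-\bar y_5\|^2\ge2-C\zeta,\qquad \|y_o-\bar y_6\|^2\le3/2+C\zeta .
\]
For small $\zeta$, moving $o$ to community 6 lowers the objective, so the true partition is not a minimizer.

\emph{Algorithm 2 in Model 2.} By Theorem~\ref{thm:examples}(i), every pair containing $o$ has cosine at most $C/\rho$. If $c(\beta+\eps_1)>C/\rho$, then the pair in Theorem~\ref{thm:examples}(ii) precedes all of them. When the algorithm stops, either $o$ is a component by itself or two nodes with different labels have been joined. In both cases the output is wrong.

Hence there are constants $c_1\le1\le C_1$ such that, provided $\beta+\eps\le c_1$,
\begin{equation}\label{eq:fail}
\text{Algorithm 1 fails if }\rho\ge C_1,\qquad \text{Algorithm 2 fails if }\rho(\beta+\eps_1)\ge C_1,
\end{equation}
with high probability in the respective models. Note that the second condition implies $\rho\ge C_1$.

Now suppose $K\ge C_2L$ for a large constant $C_2$. For Algorithm~1 take $s=\gamma/C_1^2$. Then $\rho=C_1$, $\beta=C_1^2/\gamma$ and $\eps_1=C_1\sqrt{L/K}$. For Algorithm~2 take
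\[
s=\max\big\{C_1^{-2/3}\gamma^{1/3},\ C_1^{-1}\gamma\sqrt{L/K}\big\}.
\]
Then $\rho\beta=C_1$ or $\rho\eps_1=C_1$, while $\beta\le C_1^{2/3}\gamma^{-1/3}$ and $\eps_1^2\le C_1\sqrt{L/K}$. If $\Gamma_0$ and $C_2$ are large enough, both choices lie in $[1,\gamma]$ and, by~\eqref{eq:psd}, satisfy $\beta+\eps\le c_1$. They also satisfy $s\gtrsim\psi_\ell$, so~\eqref{eq:fail} proves the claim.

If $K<C_2L$, then $\psi_1$ and $\psi_2$ are both $O(\gamma L/K)$. By Lemma~\ref{lem:isolated}, each algorithm fails with high probability in Model 0 for some assignment of the labels, however it treats ties and zero rows.
\end{IEEEproof}

\begin{remark}
Suppose that $s/\psi_2\to\infty$ and $s/\gamma\to0$. Algorithm~2 is then strongly consistent in both Model 1 and Model 2. In Model 1, Algorithm~1 fails, and the proof shows that the true partition is not even a fixed point of Lloyd's iteration. In Model 2, the row $\hat U^*_{o\cdot}$ is at distance $\sqrt2+o(1)$ from every other row. Thus no argument that places all normalized rows near their population values can prove Corollary~\ref{cor:psd}.
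\end{remark}

\begin{remark}
Model 0 has condition number one and satisfies all four assumptions of~\cite{deng}. For $K=O(\log n)$, the order $\gamma\log n/K$ is therefore necessary for every estimator even under those assumptions. Models 1 and 2 have large condition numbers. For $K\gg\log n$, we do not claim that $\psi_1$ and $\psi_2$ remain optimal if the condition number is restricted.
\end{remark}

\section{Consistency for the DCHPPM}\label{sec:ppm}
In the degree-corrected hypergraph planted partition model (DCHPPM) of~\cite{deng}, a hyperedge of size $m$ has $\Phi(g_e)=\alpha_mp$ if all its labels agree and $\Phi(g_e)=\alpha_mq$ otherwise. Here $p>q>0$ are constants. Let $\bar\alpha=\sum_mm\alpha_mn^{m-1}$, and let $m_0$ be the largest size with $\alpha_m>0$.

\begin{corollary}\label{cor:ppm}
Let Assumptions~\ref{as:M} and~\ref{as:bal} hold in a DCHPPM. There is a constant $C$, depending also on $p$ and $q$, such that Algorithm~$\ell$ is strongly consistent if
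\[
\bar\alpha\ge C\,\theta_{\max}^2K^{2m_0-2}\,\psi_\ell ,
\]
where for $\ell=2$ we assume $K\le n^{1/3}$. In particular, in the $m$-uniform model with $\theta_i\equiv1$, both algorithms are strongly consistent, for any $K$, if
\[
\alpha_mn^{m-1}\ge CK^{2m-3}(K+\log n).
\]
\end{corollary}

In the last case, \cite[Corollary 1]{deng} requires the order $K^{2m+1}\log n$ for Algorithm~1 and $K^{2m-2}\log n$ for Algorithm~2, in the range $K=O((\log n)^{1/(2m-2)})$.

\section{Conclusion}\label{sec:concl}
For balanced positive definite models, in the range of Theorem~\ref{thm:lower}, the conditions of~\cite{deng} can be weakened to $s\gtrsim\psi_1$ and $s\gtrsim\psi_2$ and no further. With at most logarithmically many communities, the worst-case obstruction is information-theoretic. With more communities, $k$-means can be defeated by the length of the noise in a row. Thresholding tolerates that noise until it is overtaken by the bias or by an extreme deviation in a single direction.

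The lower bounds concern the worst model with given parameters, and a particular model may be easier. For indefinite block matrices, Theorem~\ref{thm:upper} has the additional term $\eps_2$, whose optimal form we have not determined. Unbalanced communities, and thresholding with $K>n^{1/3}$, also remain to be settled.

\appendices

\section{Proof of lemmas and corollaries}

\subsection{Proof of Lemma~\ref{lem:kmeans}}
Put $r=1/(16\sqrt{b_0})$. Take an optimal partition and its $K$ centers, so that every point is assigned to a nearest center. Call community $a$ covered if some center lies within $1/4$ of $u_a$, and let $k$ be the number of uncovered communities. The points of a covered community are assigned to centers in the ball of radius $1/4+2r\le3/8$ about $u_a$. These $K-k$ balls are disjoint and each contains a center. Hence at most $k$ of them contain two or more centers.

We compare with the true partition, in which each community costs at most $r^2n_1$. A covered community whose ball contains one center costs at least as much as in the true partition, since the mean is the best single center. Any other covered community saves at most $r^2n_1$. An uncovered community costs at least $(1/4-r)^2n_K$. The excess cost is therefore at least
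\[
k\big[(1/4-r)^2n_K-2r^2n_1\big]\ge 7kn_K/256 .
\]
Optimality forces $k=0$. Each ball then contains exactly one center, and the partition is the true one.

\subsection{Proof of Lemma~\ref{lem:isolated}}
The entries of $J_e$ are nonnegative, its $i$-th row sums to $a_{ei}$, and $(J_e)_{ij}\ge a_{ej}/M$ when $i\in e$ and $j\neq i$. Thus, in every DCHSBM,
\begin{equation}\label{eq:codeg}
\sum_{e\ni i}p_e\le\sum_jP_{ij},\qquad \sum_{e\ni i}p_ea_{ej}\le MP_{ij}\quad(j\ne i).
\end{equation}
In Model 0 we have $\gamma=1/\omega$ and, for $\Gamma_0$ large, $d\le2K\lambda=o(n)$. This gives $s\ge\lambda/(2K)=\gamma L/(20K)$.

A light node has $\sum_jP_{ij}=\lambda\tth_i\|u_{g_i}\|_1\le\sqrt2\lambda\omega\le L/7$. Since $p_e\le1/2$, it lies in no hyperedge with probability at least $n^{-2/7}$. For two light nodes $i\ne j$, the probability that both are isolated exceeds the product of the two probabilities by the factor $\prod_{e\ni i,j}(1-p_e)^{-1}$. This is $1+o(1)$ by~\eqref{eq:codeg}. As $N\ge n^{2/3}$, Chebyshev's inequality shows that, with high probability, communities 1 and 2 each contain at least $n^{1/3}$ isolated light nodes.

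All light nodes have the same $\theta_i$. Permuting labels among the isolated light nodes therefore preserves the likelihood, and it also preserves the event just described. On this event such permutations produce at least $n^{1/3}$ distinct partitions, all with the same posterior probability. Every estimator thus succeeds with probability at most $n^{-1/3}+o(1)$.

\subsection{Proof of Corollary~\ref{cor:psd}}
We have $\rho^2+\eps_1^2=\psi_1/s$. Moreover,
\[
\beta\le\frac{\psi_2}{s},\qquad \eps_1^2\le\frac{\psi_2}{s},\qquad
\rho\beta=\Big(\frac{\gamma^{1/3}}{s}\Big)^{3/2},\qquad \rho\eps_1=\frac{\gamma\sqrt{L/K}}{s}.
\]
By~\eqref{eq:psd}, $\eps\le2\eps_1$ whenever $\eps_1\le1$. Both claims now follow from Theorem~\ref{thm:upper}.

\subsection{Proof of Corollary~\ref{cor:ppm}}
As computed in~\cite{deng},
\[
B_{ab}=\sum_mm\alpha_m\big((p-q)n_a^{m-2}\mathbf{1}_{\{a=b\}}+qn^{m-2}\big),
\]
which is positive definite. Since $\phi_a^2\ge n_a\ge n/(b_0K)$, we get $\lambda\gtrsim\bar\alpha K^{1-m_0}$. Also $n\max_{ij}P_{ij}\le p\theta_{\max}^2\bar\alpha$, and the hypothesis implies $\bar\alpha\ge L$. Hence $s\gtrsim\bar\alpha/(\theta_{\max}^2K^{2m_0-2})$, and Corollary~\ref{cor:psd} applies. If $\theta_i\equiv1$, then $\gamma\le\sqrt{b_0}$. The last condition of the corollary then makes $s/\psi_1$ large, and Theorem~\ref{thm:upper}(i) covers both algorithms.

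\section{Proof of Theorem~\ref{thm:geom}}\label{app:geom}
Put
\[
\eta=\sqrt\beta+\eps,\qquad \nu_i=\omega_id/n,\qquad \sigma_i=\sqrt{\omega_i}\,\tau_i .
\]
We may take $\eta$ smaller than any fixed constant. Note that $\eta^2\lesssim\beta+\eps$, that $\tth_i=\sqrt{\omega_i}\,\sigma_i\le\sigma_i\le\tau_i$, and that $\sigma_i^2=\tth_i\tau_i$. Row $i$ of $P$ is $\omega_i$ times the row of a hub, so $P_{ij}\le\nu_i$ for all $j$. From $\tau_i^2\ge1/n_1\ge K/(b_0n)$ and $\omega_i\ge1/\gamma$ we obtain
\begin{equation}\label{eq:scales}
\frac{\sqrt{\nu_iL}}{\lambda}\lesssim\eps_1\tth_i,\qquad
\frac{L\tth_{\max}}{\lambda}\le\eps_2\tth_i,\qquad
\frac{L}{\lambda}\le\eps_2\omega_i,\qquad
\frac{\sqrt{\nu_i(K+n\tth_i^2)}}{\lambda}\lesssim\sqrt\beta\,\sigma_i .
\end{equation}
Since $\sum_i\tth_i^2=K$, we also have $\tth_{\min}\le\sqrt{K/n}$. Following~\cite{deng}, define
\[
\Delta_i=\sum_{e\ni i}(h_e-p_e)J_e,\qquad A^{(i)}=A-\Delta_i,\qquad W^{(i)}=W-\Delta_i .
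\]
Then $\Delta_i$ is independent of $A^{(i)}$, and $W\be_i=\Delta_i\be_i$. We need three lemmas.

\begin{lemma}\label{lem:conc}
Let $Y=\sum_e(h_e-p_e)\xi_e$ for fixed vectors $\xi_e$ in a Euclidean space. Put $V=\E\|Y\|^2$. Suppose that $\|\xi_e\|\le R$ for all $e$, and that $\sum_ep_e\ip{\xi_e}{y}^2\le w$ for all unit vectors $y$. With probability $1-O(n^{-5})$,
\[
\tfrac12\sqrt V-C(\sqrt{wL}+RL)\le\|Y\|\le\tfrac32\sqrt V+C(\sqrt{wL}+RL).
\]
\end{lemma}
\begin{IEEEproof}
The variable $Z=\|Y\|$ is the supremum of $\ip{Y}{y}$ over unit vectors $y$. Talagrand's inequality, in the form of Klein and Rio~\cite[Theorems 1.1 and 1.2]{klein}, gives
\[
\Pp(|Z-\E Z|\ge t)\le2\exp\Big(-\frac{t^2}{2w+4R\,\E Z+3Rt}\Big),\qquad t>0 .
\]
Thus $|Z-\E Z|\le\frac12\E Z+C(\sqrt{wL}+RL)$ with the stated probability. Integrating the tail gives $\mathrm{Var}\,Z\lesssim w+R\,\E Z+R^2$. Hence $\sqrt V-C(\sqrt w+R)\le\E Z\le\sqrt V$.
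\end{IEEEproof}

\begin{lemma}\label{lem:var}
Fix vectors $x,y$, nodes $i\ne j$, and a matrix $X$ with $n$ rows and $\|X\|\le1$. Each of the following holds with probability $1-O(n^{-5})$:
\begin{align}
|y^TWx|&\lesssim\Big(L\sum_{k,l}P_{kl}y_k^2x_l^2\Big)^{1/2}+L\|x\|_\infty\|y\|_\infty,\label{eq:bil}\\
\|\Delta_iX\|_F&\lesssim\sqrt{\nu_i\big(\|X\|_F^2+n\|X_{i\cdot}\|^2+L\big)}+L\|X\|_{2,\infty},\label{eq:frob}\\
\|(\Delta_iX)_{j\cdot}\|&\lesssim\big(\sqrt{\nu_jL}+L\big)\|X\|_{2,\infty}.\label{eq:other}
\end{align}
\end{lemma}
\begin{IEEEproof}
We apply Lemma~\ref{lem:conc} three times. The entries of $J_e$ are nonnegative and sum to $|e|\le M$. Hence $|y^TJ_ex|\le M\|x\|_\infty\|y\|_\infty$ and, by the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:V1}
\sum_ep_e(y^TJ_ex)^2\le M\sum_{k,l}P_{kl}y_k^2x_l^2 .
\end{equation}
For scalar sums we have $V\le w$, so this proves~\eqref{eq:bil}.

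For~\eqref{eq:frob}, take $\xi_e=J_eX$ for $e\ni i$. As $\|J_e\|\le M$, we have $\|\xi_e\|_F^2\le M^2\sum_{k:\,a_{ek}>0}\|X_{k\cdot}\|^2$. Thus $R\lesssim\|X\|_{2,\infty}$, and~\eqref{eq:codeg} gives $V\lesssim\nu_i(\|X\|_F^2+n\|X_{i\cdot}\|^2)$. For a matrix $H$ with $\|H\|_F=1$,
\[
\sum_{e\ni i}p_e\ip{J_eX}{H}^2\le M\sum_{e\ni i}p_e\sum_{k,l}(J_e)_{kl}\ip{H_{k\cdot}}{X_{l\cdot}}^2 .
\]
The terms with $k=i$ contribute $M\sum_lP_{il}\ip{H_{i\cdot}}{X_{l\cdot}}^2\le M\nu_i\|H_{i\cdot}\|^2$. By~\eqref{eq:codeg}, the terms with a given $k\ne i$ contribute at most $M^2\nu_i\|H_{k\cdot}\|^2$. So we may take $w=M^2\nu_i$.

In~\eqref{eq:other}, only hyperedges containing both $i$ and $j$ contribute. Their probabilities sum to at most $M\nu_j$, and each vector has norm at most $R=M\|X\|_{2,\infty}$. Hence $V\le w$ with $w=M\nu_jR^2$.
\end{IEEEproof}

The next lemma is a form of the Davis--Kahan theorem together with the usual identity for pseudoinverses. Its constants do not involve $\lambda_1$.

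\begin{lemma}\label{lem:pert}
For $k=1,2$, let $A_k$ be symmetric with $\|A_k-P\|\le\lambda/10$. Let $\Pi_k$ project onto its $K$ leading eigenvectors, and let $F_k=(A_k\Pi_k)^+$. Then $A_kF_k=F_kA_k=\Pi_k$, $\|F_k\|\le2/\lambda$ and $\|A_k\Pi_k^\perp\|\le\|A_k-P\|$. With $\Delta=A_1-A_2$ and $\delta=\|\Delta\Pi_2\|/\lambda$,
\[
\|\Pi_1-\Pi_2\|\le3\delta,\qquad \|F_1-F_2\|\le16\delta/\lambda .
\]
\end{lemma}
\begin{IEEEproof}
The first claims follow from Weyl's inequality for singular values. Next,
\[
\Pi_1^\perp\Pi_2=\Pi_1^\perp A_2F_2=(A_1\Pi_1^\perp)(\Pi_1^\perp\Pi_2)F_2-\Pi_1^\perp\Delta F_2 ,
\]
so $\|\Pi_1^\perp\Pi_2\|\le\frac15\|\Pi_1^\perp\Pi_2\|+2\delta$. The projectors have equal rank, so $\|\Pi_1-\Pi_2\|=\|\Pi_1^\perp\Pi_2\|\le3\delta$. Finally, $F_1-F_2=-F_1\Delta F_2+F_1\Pi_2^\perp-\Pi_1^\perp F_2$, and the three terms have norms at most $4\delta/\lambda$, $6\delta/\lambda$ and $6\delta/\lambda$.
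\end{IEEEproof}

We now prove the theorem. We use Lemma~\ref{lem:var} a total of $O(n^2)$ times and work on the event that all these bounds, and the bound of Lemma~\ref{lem:source}, hold. Inequalities~\eqref{eq:frob} and~\eqref{eq:other}, as well as~\eqref{eq:bil} with $y=\be_i$, involve only hyperedges containing $i$. By conditioning, they may be applied to $X$ and $x$ that are functions of $A^{(i)}$. All such functions below are set to zero if $\|W^{(i)}\|>\lambda/10$.

\emph{Step 1: an identity for the rows.} By~\eqref{eq:frob} with $X=I$ and by~\eqref{eq:scales},
\begin{equation}\label{eq:Wi}
\|W\be_i\|\le\|\Delta_i\|\lesssim\lambda\eta\sqrt{\omega_i}.
\end{equation}
Thus $\|W\|\lesssim\lambda\sqrt\beta$ and $\|W^{(i)}\|\lesssim\lambda\eta$, and Lemma~\ref{lem:pert} applies to any two of $A$, $A^{(i)}$ and $P$. Write $\Pi,F$ and $\Pi^{(i)},F^{(i)}$ for the matrices associated with $A$ and $A^{(i)}$. Comparison with $P$ gives
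\begin{equation}\label{eq:toP}
\|\Pi-UU^T\|+\lambda\|F-P^+\|\lesssim\sqrt\beta,\qquad \|\Pi^{(i)}-UU^T\|+\lambda\|F^{(i)}-P^+\|\lesssim\eta .
\end{equation}
Define $t_a=FPu_a=(\Pi-FW)u_a$. Since $\Pi=FP+FW$ and $P\be_j=\tth_jPu_{g_j}$,
\begin{equation}\label{eq:row}
x_j=\tth_jt_{g_j}+FW\be_j,\qquad x_j^{(i)}=\tth_jt^{(i)}_{g_j}+F^{(i)}W^{(i)}\be_j .
\end{equation}
Here $x_j^{(i)}$ and $t_a^{(i)}$ are defined from $A^{(i)}$ in the same way as $x_j$ and $t_a$ from $A$. By~\eqref{eq:toP}, $\|t_a-u_a\|\lesssim\sqrt\beta$ and $\|t_a^{(i)}-u_a\|\lesssim\eta$. As $W^{(i)}\be_i=0$, we have $x_i^{(i)}=\tth_it_{g_i}^{(i)}$, and so $\|x_i^{(i)}\|\le2\tth_i$.

\emph{Step 2: the influence of one node.} Let $\delta_i=\|\Delta_i\Pi^{(i)}\|/\lambda$. Then
\begin{equation}\label{eq:loo}
\|\Pi-\Pi^{(i)}\|\le3\delta_i,\quad \|F-F^{(i)}\|\le16\delta_i/\lambda,\quad \|F^{(i)}\Delta_i\|\le2\delta_i,\quad \|t_a-t_a^{(i)}\|\lesssim\delta_i .
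\end{equation}
The last bound follows from the first three and the identity
\begin{equation}\label{eq:FW}
FW-F^{(i)}W^{(i)}=(F-F^{(i)})W+F^{(i)}\Delta_i .
\end{equation}
Let $\mu=\max_j\|x_j\|$, so that $\|\Pi^{(i)}\|_{2,\infty}\le\mu+3\delta_i$. Applying~\eqref{eq:frob} with $X=\Pi^{(i)}$ and using~\eqref{eq:scales} gives
\[
\delta_i\lesssim\sqrt\beta\,\sigma_i+\eps_1\tth_i+(L/\lambda)(\mu+3\delta_i).
\]
Since $L/\lambda\le\eps$ is small, the term in $\delta_i$ can be absorbed on the left. From $\|x_i\|\le2\tth_i+3\delta_i$ we then get $\mu\le C\tth_{\max}+C\eps\mu$, and so $\mu\lesssim\tth_{\max}$. Therefore
\begin{equation}\label{eq:delta}
\delta_i\lesssim\sqrt\beta\,\sigma_i+\eps\tth_i\le\eta\sigma_i,\qquad \|\Pi^{(i)}\|_{2,\infty}\lesssim\tth_{\max}.
\end{equation}
It follows that
\begin{equation}\label{eq:rowerr}
\|x_i-\tth_iu_{g_i}\|\le3\delta_i+\tth_i\|t^{(i)}_{g_i}-u_{g_i}\|\lesssim\big(\sqrt{\beta/\omega_i}+\eps\big)\tth_i .
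\end{equation}

\emph{Step 3: the noise in one direction.} Write~\eqref{eq:row} as
\begin{equation}\label{eq:exp}
x_i=\tth_it_{g_i}+z_i+r_i,\qquad z_i=F^{(i)}W\be_i,\qquad r_i=(F-F^{(i)})W\be_i .
\end{equation}
By~\eqref{eq:Wi}, \eqref{eq:loo} and~\eqref{eq:delta},
\begin{equation}\label{eq:zr}
\|z_i\|\le2\delta_i,\qquad \|r_i\|\lesssim\eta^2\sigma_i\sqrt{\omega_i}=\eta^2\tth_i .
\end{equation}
For any vector $v$ we have $\|F^{(i)}v\|\le2\|v\|/\lambda$. Since $F^{(i)}=\Pi^{(i)}F^{(i)}$, we also have $\|F^{(i)}v\|_\infty\lesssim\tth_{\max}\|v\|/\lambda$. Thus~\eqref{eq:bil} with $y=\be_i$ and $x=F^{(i)}v$, together with~\eqref{eq:scales}, gives
\begin{equation}\label{eq:dir}
|\ip{z_i}{v}|\lesssim\eps\tth_i\|v\|\qquad\text{for all } v\in\{u_a,\ t_a^{(i)},\ x_j^{(i)}:\ a\in[K],\ j\in[n]\}.
\end{equation}
In particular,
\begin{equation}\label{eq:coord}
\big|\ip{x_i}{u_a}-\tth_i\mathbf{1}_{\{a=g_i\}}\big|\lesssim\eta\tth_i,\qquad \|x_i\|\ge\tth_i/2,\qquad \|z_i\|\lesssim\|x_i\| .
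\end{equation}
The last bound holds because $\|z_i\|\le\|x_i\|+C\tth_i$. So $x_i\ne0$, and part (i) follows from~\eqref{eq:rowerr} and the inequality $\|y_i-u_{g_i}\|\le2\|x_i-\tth_iu_{g_i}\|/\tth_i$.

\emph{Step 4: pairs within a community.} For $j\ne i$, expansion~\eqref{eq:exp} gives
\begin{equation}\label{eq:split}
\ip{x_i}{x_j}-\tth_i\ip{t_{g_i}}{x_j}=\ip{z_i}{x_j^{(i)}}+\ip{z_i}{x_j-x_j^{(i)}}+\ip{r_i}{x_j}.
\end{equation}
Here $\|x_j-x_j^{(i)}\|\le3\delta_i\lesssim\eta\tau_i$, and the middle term is at most $6\delta_i^2\lesssim\eta^2\tth_i\tau_i$ in absolute value. With~\eqref{eq:zr} and~\eqref{eq:dir}, this yields
\begin{equation}\label{eq:star}
\big|\ip{x_i}{x_j}-\tth_i\ip{t_{g_i}}{x_j}\big|\lesssim\eta\tth_i\big(\|x_j\|+\tau_i\big).
\end{equation}
Let $j\ne i$ be a hub with $g_j=g_i$. By~\eqref{eq:rowerr}, $\|x_j-\tau_iu_{g_i}\|\lesssim\eta\tau_i$, so~\eqref{eq:star} gives $\ip{x_i}{y_j}\ge\tth_i/2$. Also $\|x_i\|\lesssim(1+\rho)\tth_i$ by~\eqref{eq:rowerr}. This proves part (ii), the case $j=i$ being trivial.

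\emph{Step 5: the bias is of second order.} Since $t_a-u_a=-\Pi^\perp u_a-FWu_a$, bound~\eqref{eq:toP} gives
\[
\ip{t_a-u_a}{u_b}=-\ip{\Pi^\perp u_a}{\Pi^\perp u_b}-u_b^TFWu_a=-(P^+u_b)^TWu_a+O(\beta).
\]
The vector $P^+u_b$ is deterministic, has norm at most $1/\lambda$, and has entries at most $\tth_{\max}/\lambda$ in absolute value. By~\eqref{eq:bil},
\[
|(P^+u_b)^TWu_a|\lesssim\sqrt{\beta L/n}+L\tth_{\max}/\lambda\le\eps\sqrt{K/n}.
\]
As $|\ip{t_a-u_a}{t_b-u_b}|\lesssim\beta$, we conclude that
\begin{equation}\label{eq:bias}
|\ip{t_a}{u_b}|+|\ip{t_a}{t_b}|\lesssim\beta+\eps\sqrt{K/n}\qquad(a\ne b).
\end{equation}

\emph{Step 6: pairs with different labels.} Assume $K\le n^{1/3}$. Then $\tth_{\max}^2\le\tth_{\max}\le\gamma\sqrt{K/n}\le\gamma/K$, so $\sqrt\beta\,\tth_{\max}\le\eps_1$. By~\eqref{eq:delta}, $\delta_i\lesssim\eps$ for every $i$.

Let $a=g_i\ne g_j=b$, and name the two nodes so that $\sigma_i\le\sigma_j$. By~\eqref{eq:row} and~\eqref{eq:FW},
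\[
x_j-x_j^{(i)}=\tth_j(t_b-t_b^{(i)})+(F-F^{(i)})W\be_j+F^{(i)}\Delta_i\be_j .
\]
The first term has norm $O(\eps\tth_j)$. The second has norm $O(\eta^2\sigma_i\sqrt{\omega_j})$, which is $O(\eta^2\tth_j)$ because $\sigma_i\le\sigma_j$. The third has norm $O(\eps\tth_j)$, by~\eqref{eq:other} with $X=\Pi^{(i)}$ and by~\eqref{eq:scales}. Hence
\[
\|x_j-x_j^{(i)}\|\lesssim(\beta+\eps)\tth_j\lesssim(\beta+\eps)\|x_j\| .
\]
By~\eqref{eq:zr}--\eqref{eq:coord}, the right side of~\eqref{eq:split} is therefore $O((\beta+\eps)\|x_i\|\|x_j\|)$. It remains to bound
\[
\ip{t_a}{x_j}=\tth_j\ip{t_a}{t_b}+\ip{t_a^{(j)}}{z_j}+\ip{t_a-t_a^{(j)}}{z_j}+\ip{t_a}{r_j}.
\]
Each term is $O((\beta+\eps)\|x_j\|)$. For the first and second this follows from~\eqref{eq:bias} and~\eqref{eq:dir}. For the third it follows from $\delta_j\lesssim\eps$ and~\eqref{eq:coord}, and for the fourth from~\eqref{eq:zr}. Since $\tth_i\le2\|x_i\|$, we obtain $|\ip{x_i}{x_j}|\lesssim(\beta+\eps)\|x_i\|\|x_j\|$. This proves part (iii). \hfill$\blacksquare$

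\section{Proof of Theorem~\ref{thm:examples}}\label{app:examples}
We keep the notation and the event of Appendix~\ref{app:geom}. No hyperedge meets both of the blocks $\{1,2\}$ and $D$, so $A$ and its spectral projector $\Pi$ are block diagonal. By~\eqref{eq:tau}, \eqref{eq:model} and~\eqref{eq:d},
\begin{equation}\label{eq:Plow}
P_{ij}\ge\nu_i/6\qquad\text{if $j$ is heavy and lies in the same block as $i$}.
\end{equation}
Heavy nodes have $\|x_j\|\asymp N^{-1/2}$ by~\eqref{eq:rowerr}. For light nodes, \eqref{eq:tau} gives
\begin{equation}\label{eq:light}
\nu_iK/\lambda^2\asymp\rho^2\tth_i^2,\qquad \nu_iL/\lambda^2\asymp\eps_1^2\tth_i^2 .
\end{equation}

We first show that the dependence inside a hyperedge cannot cancel the noise. For every fixed matrix $X$ with $n$ rows,
\begin{equation}\label{eq:varlow}
\E\|X^TW\be_i\|^2\gtrsim\sum_{j\ne i}P_{ij}\|X_{j\cdot}\|^2 .
\end{equation}
Indeed, the left side is at least $\frac12\sum_{e:\,a_{ei}=1}p_e\|X^TJ_e\be_i\|^2$. With $v=v_S$, the term of~\eqref{eq:pe} indexed by $S$ contributes to this sum the amount
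\[
\frac{\chi_Sv_i}{\|v\|_1^{m-2}}\sum_{j_1,\dots,j_{m-1}\ne i}v_{j_1}\cdots v_{j_{m-1}}\Big\|\frac{X_{j_1\cdot}+\dots+X_{j_{m-1}\cdot}}{m-1}\Big\|^2 .
\]
Expand the square. The cross terms sum to a nonnegative multiple of $\|\sum_{j\ne i}v_jX_{j\cdot}\|^2$. Since $v_i\le\|v\|_1/2$, the diagonal terms sum to at least a constant times $\chi_Sv_i\sum_{j\ne i}v_j\|X_{j\cdot}\|^2$. Summing over $S$ proves~\eqref{eq:varlow}.

\emph{Step 1: light rows in $D$ are mostly noise.} Let $i$ be light with $g_i\in D$. The vectors $\sum_{a\ge7}k_au_a$ with $\sum_ak_a=0$ form a space of dimension $K-7$, supported on heavy nodes of $D$. On this space $P^+$ acts as multiplication by $1/\lambda$. By~\eqref{eq:toP}, $\|F^{(i)}v\|\ge\|v\|/(2\lambda)$ for every $v$ in it, and hence
\[
\sum_{j:\,g_j\ge7}\|F^{(i)}\be_j\|^2\ge\frac{K-7}{4\lambda^2}.
\]
Condition on $A^{(i)}$ and apply Lemma~\ref{lem:conc} to $z_i$, with $\xi_e=F^{(i)}J_e\be_i$. By~\eqref{eq:Plow}--\eqref{eq:varlow}, $V\gtrsim\rho^2\tth_i^2$. By~\eqref{eq:V1} and~\eqref{eq:delta}, we may take $w\lesssim\nu_i/\lambda^2$ and $R\lesssim\tth_{\max}/\lambda$, so that $\sqrt{wL}+RL\lesssim\eps\tth_i$. With high probability, simultaneously for all such $i$, we get
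\[
\|x_i\|\ge\|z_i\|-C\tth_i\gtrsim\rho\tth_i ,
\]
provided $\rho$ is large enough. Together with~\eqref{eq:coord}, this gives $|\ip{y_i}{u_{g_i}}|\lesssim1/\rho$.

If $j$ is heavy, then $\tau_o\lesssim\|x_j\|$, and~\eqref{eq:star} gives $|\ip{x_o}{x_j}|\lesssim\tth_o\|x_j\|$. Thus $|\ip{y_o}{y_j}|\lesssim1/\rho$. If $g_j\in\{1,2\}$, then $\ip{x_o}{x_j}=\Pi_{oj}=0$. This proves part (i).

\emph{Step 2: a cosine of order $\beta$.} Put $u_\pm=(u_3\pm u_4)/\sqrt2$. Then
\begin{equation}\label{eq:34}
\frac1N\sum_{g_i=3,\,g_j=4}\Pi_{ij}=u_3^T\Pi u_4=\tfrac12\big(\|\Pi^\perp u_-\|^2-\|\Pi^\perp u_+\|^2\big).
\end{equation}
Since $P\succeq\lambda UU^T+2L\lambda u_+u_+^T$, we have $u_+^TP^+u_+\le1/(2L\lambda)$, and so $\|P^+u_+\|^2\le1/(2L\lambda^2)$. Also $\|\Pi^\perp P\|\le\|\Pi^\perp A\|+\|W\|\le2\|W\|$. Writing $u_+=PP^+u_+$ gives
\[
\|\Pi^\perp u_+\|^2\lesssim\beta/L .
\]
On the other hand, $Pu_-=\lambda u_-$, so $\Pi^\perp Wu_-=(A-\lambda I)\Pi^\perp u_-$. This vector has norm at most $2\lambda\|\Pi^\perp u_-\|$. Setting $Y=(I-UU^T)Wu_-$ and using~\eqref{eq:toP}, we find
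\[
2\lambda\|\Pi^\perp u_-\|\ge\|Y\|-C\sqrt{\beta d}.
\]
Apply~\eqref{eq:varlow} and~\eqref{eq:Plow} to the nodes $i$ with $g_i\ge7$, of which there are at least $n/2$. This gives $\E\|Wu_-\|^2\gtrsim d$. By~\eqref{eq:V1}, $\E\|U^TWu_-\|^2\le MKd/n=o(d)$. So Lemma~\ref{lem:conc} applies to $Y$ with $V\gtrsim d$, $w=Md/n$ and $R\lesssim N^{-1/2}$. It gives $\|Y\|\gtrsim\sqrt d$ with high probability. For small $\beta$ we obtain $\|\Pi^\perp u_-\|^2\gtrsim\beta$.

By~\eqref{eq:34}, some pair with $g_i=3$ and $g_j=4$ has $\Pi_{ij}\gtrsim\beta/N$. Both nodes are heavy, so $\ip{y_i}{y_j}\gtrsim\beta$.

\emph{Step 3: a cosine of order $\eps_1$.} If $\eps_1\le C_3\beta$, for a large constant $C_3$ fixed below, Step 2 already proves part (ii). Assume therefore that $\eps_1>C_3\beta$. Let $\mathcal I$ be the set of light nodes of community 1, and let
\[
f=P^+u_2=\frac1\lambda\Big(u_2-\frac{L}{1+2L}(u_1+u_2)\Big).
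\]
The vector $F^{(i)}u_2-f$ has norm $O(\eta/\lambda)$ and entries $O(\tth_{\max}/\lambda)$. By~\eqref{eq:bil} and~\eqref{eq:psd}, its inner product with $W\be_i$ is $O((\eta\eps_1+\eps_2)\tth_i)=O(\eta^2\tth_i)$. Combining this with~\eqref{eq:exp}, \eqref{eq:zr} and~\eqref{eq:bias}, we get with high probability, for all $i\in\mathcal I$,
\begin{equation}\label{eq:lin}
\ip{x_i}{u_2}=f^TW\be_i+O\big(\eta^2+\eps/\sqrt N\big)\tth_i .
\end{equation}

Split $f^TW\be_i=T_i+T_i'$, where $T_i'$ collects the hyperedges that contain a node of $\mathcal I$ other than $i$. Each summand is bounded by $R=M\|f\|_\infty\lesssim1/(\lambda\sqrt N)$. By~\eqref{eq:codeg}, the probabilities of the hyperedges in $T_i'$ sum to at most $M|\mathcal I|\nu_i$. Since $|\mathcal I|=o(N)$, the variance of $T_i'$ is $o(\nu_i/\lambda^2)$. Lemma~\ref{lem:conc} then gives, with high probability for all $i\in\mathcal I$,
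\[
|T_i'|\le(o(\eps_1)+C\eps_2)\tth_i .
\]
The variables $T_i$, $i\in\mathcal I$, involve disjoint sets of hyperedges and are independent. The coefficient of $u_2$ in $f$ is at least $1/(2\lambda)$. Hence~\eqref{eq:varlow} and~\eqref{eq:Plow} show that $\varsigma_i^2:=\mathrm{Var}\,T_i\gtrsim\nu_i/\lambda^2$.

We use Kolmogorov's lower exponential bound~\cite[Lemma 8.1]{ledoux}. It provides absolute constants $t_*,c_*>0$ with the following property. If $T$ is a sum of independent centered variables bounded by $R$, with total variance $\varsigma^2$, then
\[
\Pp(T>t\varsigma)\ge e^{-t^2}\qquad\text{whenever } t\ge t_* \text{ and } tR\le c_*\varsigma .
\]
Take $t=\sqrt L/2$. By~\eqref{eq:d},
\[
tR/\varsigma_i\lesssim\sqrt{L/(N\nu_i)}\lesssim\sqrt{\gamma/\lambda}=\sqrt{\eps_2/L}\to0 .
\]
So each $T_i$ exceeds $\varsigma_i\sqrt L/2$ with probability at least $n^{-1/4}$. There are $\lfloor n^{1/3}\rfloor$ independent trials. By~\eqref{eq:light}, with high probability some $i\in\mathcal I$ has $T_i\gtrsim\eps_1\tth_i$. The errors in~\eqref{eq:lin} and the term $T_i'$ total at most $(C\beta+C\eps_1^2+o(\eps_1))\tth_i$. For $C_3$ large and $\eps_1$ small, this node satisfies
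\[
\frac1{\sqrt N}\sum_{g_j=2}\Pi_{ij}=\ip{x_i}{u_2}\gtrsim\eps_1\tth_i .
\]
Thus $\Pi_{ij}\gtrsim\eps_1\tth_i/\sqrt N$ for some $j$ with $g_j=2$.

Finally, $x_i$ lies in the range of $\Pi$, so~\eqref{eq:toP} gives $\|x_i\|\le2\|U^Tx_i\|$. By the block structure, only the first two coordinates of $U^Tx_i$ can be nonzero, and both are $O(\tth_i)$ by~\eqref{eq:coord}. Hence $\|x_i\|\lesssim\tth_i$. Since $\|x_j\|\lesssim N^{-1/2}$, we conclude that $\ip{y_i}{y_j}\gtrsim\eps_1\gtrsim\beta+\eps_1$. This proves part (ii). \hfill$\blacksquare$

\end{document}
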